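# A SHORT PROOF OF SACKS' THEOREM ON THE ROBBINS-MONRO PROCEDURE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The procedure of Robbins and Monro [11] approaches the root $\theta$ of a regression equation $M(x)=\alpha$ through a sequence $\{X_n\}$ computed from noisy observations of $M$. Chung [2], and after him Hodges and Lehmann [7], proved its asymptotic normality by the method of moments. Sacks [12] removed the need for moments above the second. His theorem says that, with steps $A/n$, the limit law of $n^{1/2}(X_n-\theta)$ is normal under the following conditions. The function $M-\alpha$ has the sign of $x-\theta$, grows at most linearly, is bounded away from $0$ on compact sets not containing $\theta$, and has a derivative exceeding $1/(2A)$ at $\theta$. The errors have bounded variance, continuous at $\theta$, and their squares are uniformly integrable near $\theta$. We give a short, self-contained proof of this theorem under exactly his assumptions.

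Sacks' proof rests on Blum's theorem [1] that $X_n\to\theta$ with probability one, a truncation of $M$, an estimate of $E(X_n-\theta)^2$ for the truncated procedure, and a central limit theorem for martingale arrays. The simplest later proof known to us is that of Fabian [4], of which Renlund [10] gives a detailed one-dimensional version. It compares $X_n$ with the solution $L_n$ of a linear recursion and treats $L_n$ by characteristic functions. It still needs Blum's theorem, or a substitute, before it can start. It then uses Egorov's theorem to build a modified process with uniformly convergent coefficients, and must afterwards pass back to the original one. The more general results of Fort [5] and Zhang [13] also take convergence of the procedure as given, and they invoke the martingale central limit theorem.

Here the comparison with $L_n$ is made to do all of this preparatory work. The difference $D_n=X_n-\theta-L_n$ satisfies two identities. Choosing between them according as $|L_n|\le|D_n|$ or not gives one inequality, (3.7) below, which holds on every sample path, however far from $\theta$ it may be. This inequality shows in turn that $D_n$ is bounded, that it tends to $0$, and that it is $o_p(n^{-1/2})$. We therefore need no prior convergence theorem, martingale limit theorem, maximal inequality, truncation of the procedure, or stopping time, and we take no moment of $X_n$. Beyond elementary facts about integration and convergence in law, only Lévy's continuity theorem is used.

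Several ingredients are borrowed. Lemma 1 is a form of Chung's lemma [2]. The process $L_n$, the first of the two identities, and the recursion for characteristic functions belong to Fabian's method (see [10], Section 2). We shorten that recursion by comparing directly with the limit law, in a local version of the Fourier distance of [6]. Arguing path by path after removing the noise is an old idea, found in Derman and Sacks [3], Kersting [8] and Ljung [9]. Remainder bounds with path-dependent constants occur in [5], where they are adapted from work of Delyon. What we have not found elsewhere is (3.7), and its use to obtain consistency and linearization together.

Section 2 contains two elementary lemmas. Section 3 proves Theorems 1 and 1′ of [12], and Section 4 proves their multi-dimensional version, Theorem 5 of [12]. Section 5 comments on the scope of the argument. The Kiefer-Wolfowitz procedure is not treated.

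**2. Preliminaries.** Given $c>0$ and non-negative numbers $e_1,e_2,\dots$, put

$$S_n=2^c\sum_{k<n}(k/n)^c\,e_k/k. \tag{2.1}$$

LEMMA 1. (a) *If $u_n\ge0$ and $u_{n+1}\le(1-c/n)u_n+e_n/n$ for all large $n$, then $u_n\le S_n+O(n^{-c})$.*

(b) *If $\sum e_k/k<\infty$, then $S_n\to0$.*

(c) *Let $p<c$. If $e_n$ is $O(n^{-p})$, or $o(n^{-p})$, then so is $S_n$.*

PROOF. Since $(1-c/n)(1+1/n)^c\le e^{-c/n}e^{c/n}=1$, the hypothesis of (a) gives

$$(n+1)^cu_{n+1}\le n^cu_n+2^cn^{c-1}e_n$$

for large $n$, and summation proves (a). Part (b) is dominated convergence. Part (c) follows from $\sum_{k<n}k^{c-p-1}\sim n^{c-p}/(c-p)$. ∎

The next lemma is stated for $q$-dimensional vectors, but only $q=1$ is needed before Section 4. We write $[x,y]$ for the inner product, $|x|$ for the length, $x'$ for the transpose, and $\|\cdot\|$ for the operator norm.

LEMMA 2. *For each $x$ let $Z(x)$ be a random vector with mean $0$ and covariance matrix $\pi(x)$. Suppose that $\pi(x)$ is bounded, that $\pi(x)\to\pi(0)=\pi$ as $x\to0$, and that*

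$$\lim_{R\to\infty}\ \lim_{\epsilon\to0^+}\ \sup_{|x|<\epsilon}E\{|Z(x)|^2;\ |Z(x)|>R\}=0 .$$

*Then the function*

$$\eta(x,s)=|s|^{-2}\left|Ee^{i[s,Z(x)]}-e^{-[\pi s,s]/2}\right|,\qquad s\ne0,$$

*is bounded and tends to $0$ as $(x,s)\to(0,0)$.*

PROOF. We have $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)$ for real $y$, and $|e^{-y}-1+y|\le\min(y,y^2)$ for $y\ge0$. Hence

$$\eta(x,s)\le E\min(|Z(x)|^2,|s||Z(x)|^3)+\|\pi(x)-\pi\|+\min(\|\pi\|,|s|^2\|\pi\|^2).$$

All three terms are bounded, and the last two tend to $0$. The first is at most $|s|R^3+E\{|Z(x)|^2;\ |Z(x)|>R\}$. Let $(x,s)\to(0,0)$ and then $R\to\infty$. ∎

**3. The Robbins-Monro Procedure.** An observation at the point $x$ has the form $M(x)+Z(x)$, with $EZ(x)=0$. Fix $A>0$, let $X_1$ be any random variable, and set

$$X_{n+1}=X_n-An^{-1}\big(M(X_n)-\alpha+Z_n\big). \tag{3.1}$$

Given $X_1,\dots,X_n$, the error $Z_n$ has the distribution of $Z(x)$ at $x=X_n$. The assumptions carry the labels they have in [12].

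ASSUMPTION (A1). $M$ is a Borel function with $M(\theta)=\alpha$, and $(x-\theta)(M(x)-\alpha)>0$ whenever $x\ne\theta$.

ASSUMPTION (A2′). There is a constant $K_1$ with $|M(x)-\alpha|\le K_1|x-\theta|$ for all $x$. Also, $|M(x)-\alpha|$ has a positive infimum on each set $t_1\le|x-\theta|\le t_2$ with $0<t_1<t_2<\infty$.

ASSUMPTION (A3). $M$ has a derivative $\alpha_1>0$ at $\theta$.

ASSUMPTION (A4). $EZ^2(x)$ is bounded, and $EZ^2(x)\to\sigma^2$ as $x\to\theta$.

ASSUMPTION (A5). $\displaystyle\lim_{R\to\infty}\lim_{\epsilon\to0^+}\sup_{|x-\theta|<\epsilon}E\{Z^2(x);\ |Z(x)|>R\}=0$.

The limit in (A4) includes the value $x=\theta$, as it must in [12] also, since otherwise the procedure could sit at $\theta$ with no noise at all.

The theorem below is Theorem 1′ of [12]. Theorem 1 of [12] assumes in addition that $|M(x)-\alpha|\ge K|x-\theta|$ with $2KA>1$. This forces $A\alpha_1>1/2$, so that theorem is a special case.

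THEOREM 1. *Under* (A1), (A2′), (A3), (A4) *and* (A5), *if $A\alpha_1>1/2$, then $n^{1/2}(X_n-\theta)$ converges in distribution to the normal law with mean $0$ and variance $v=A^2\sigma^2/(2A\alpha_1-1)$.*

PROOF. Take $\alpha=\theta=0$, write $a=A\alpha_1$, and fix $c$ with $1/2<c<a$. Define

$$h(x)=AM(x)/x\quad(x\ne0),\qquad h(0)=a,\qquad m(r)=\inf_{|x|\le r}h(x).$$

By (A1), (A2′) and (A3), $h$ is continuous at $0$ and $0<h\le AK_1$. By the same assumptions $m$ is positive and non-increasing, with $m(r)\to a$ as $r\to0$. Put $h_n=h(X_n)$, and place beside (3.1) its linear counterpart, started at $L_1=0$:

$$X_{n+1}=(1-h_n/n)X_n-AZ_n/n,\qquad L_{n+1}=(1-a/n)L_n-AZ_n/n. \tag{3.2}$$

With $D_n=X_n-L_n$, it suffices to show that

$$n^{1/2}D_n\to0\ \text{ in probability}, \tag{3.3a}$$

$$n^{1/2}L_n\ \text{ is asymptotically normal with mean } 0 \text{ and variance } v. \tag{3.3b}$$

The variable $L_n$ is a function of $X_1,\dots,X_n$, and given these $Z_n$ has mean $0$ and bounded variance. Therefore $EL_n=0$ and

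$$EL_{n+1}^2\le(1-a/n)^2EL_n^2+O(n^{-2}). \tag{3.4}$$

For large $n$ we have $(1-a/n)^2\le1-2c/n$, and $2c>1$. Parts (a) and (c) of Lemma 1, with $2c$ in place of $c$ and with $p=1$, give

$$EL_n^2=O(n^{-1}). \tag{3.5}$$

*Proof of* (3.3a). The noise cancels when the equations (3.2) are subtracted, and the result can be written in two ways:

$$D_{n+1}=\Big(1-\frac{h_n}{n}\Big)D_n+\frac{a-h_n}{n}L_n=\Big(1-\frac an\Big)D_n+\frac{a-h_n}{n}X_n. \tag{3.6}$$

If $|L_n|\le|D_n|$, then $|X_n|\le2|D_n|$, so $h_n\ge m(2|D_n|)$, and we use the first form. Otherwise $|X_n|\le2|L_n|$, and we use the second form together with $a=h(0)\ge m(2|D_n|)$. In either case, for $n>AK_1$,

$$|D_{n+1}|\le\Big(1-\frac{m(2|D_n|)}{n}\Big)|D_n|+\frac{e_n}{n},\qquad e_n=2|a-h_n|\,|L_n|. \tag{3.7}$$

Since $h$ is bounded, (3.5) gives $\sum Ee_n/n<\infty$. Hence $\sum e_n/n<\infty$ on almost every path. On such a path we apply (3.7) three times.

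(i) Since $|D_{n+1}|\le|D_n|+e_n/n$ for $n>AK_1$, the sequence $D_n$ is bounded.

(ii) Hence $m(2|D_n|)\ge c_0$ for all $n$, where $c_0>0$ depends on the path. Parts (a) and (b) of Lemma 1, with $c_0$ in place of $c$, give $D_n\to0$.

(iii) Hence $m(2|D_n|)\ge c$ for all large $n$, and Lemma 1(a) gives

$$n^{1/2}|D_n|\le n^{1/2}S_n+o(1). \tag{3.8}$$

Here $S_n$ is the sum (2.1) formed with our fixed, non-random $c$. The term $o(1)$ tends to $0$ with probability one, so it remains only to estimate $ES_n$.

By (ii) and (3.5), $X_n=D_n+L_n\to0$ in probability. As $h$ is bounded and continuous at $0$, it follows that $E(a-h_n)^2\to0$. The Schwarz inequality and (3.5) now give $Ee_n=o(n^{-1/2})$. Lemma 1(c), applied to the numbers $Ee_n$ with $p=1/2$, gives $n^{1/2}ES_n\to0$. With (3.8) this proves (3.3a).

*Proof of* (3.3b). Let $\varphi_n(t)=Ee^{itL_n}$ and $g_n(t)=e^{-vt^2/(2n)}$. Fix $T>0$ and put

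$$d_n=\sup_{0<|t|\le Tn^{1/2}}t^{-2}|\varphi_n(t)-g_n(t)|.$$

This is finite because $L_n$ has mean $0$ and finite variance. Let $n>a$ and $0<|t|\le T(n+1)^{1/2}$, and write $\tau=(1-a/n)t$ and $s=-At/n$. Since $a>1/2$, we have $|\tau|\le Tn^{1/2}$.

By (3.2), $tL_{n+1}=\tau L_n+sZ_n$. Conditioning on $X_1,\dots,X_n$ gives

$$\big|\varphi_{n+1}(t)-\varphi_n(\tau)e^{-\sigma^2s^2/2}\big|\le s^2E\eta(X_n,s)=t^2\,o(n^{-2}). \tag{3.9}$$

The last estimate is uniform in $t$ by Lemma 2, because $X_n\to0$ in probability and $|s|\le AT(n+1)^{1/2}/n\to0$.

The functions $g_n$ obey the same recursion. Indeed $|e^{-x}-e^{-y}|\le|x-y|$ for $x,y\ge0$, and $(2a-1)v=A^2\sigma^2$, so

$$\big|g_{n+1}(t)-g_n(\tau)e^{-\sigma^2s^2/2}\big|\le t^2\left|\frac v{n+1}-\Big(1-\frac an\Big)^2\frac vn-\frac{A^2\sigma^2}{n^2}\right|=t^2\,O(n^{-3}). \tag{3.10}$$

Combining (3.9) and (3.10) with $|\varphi_n(\tau)-g_n(\tau)|\le\tau^2d_n$, we obtain

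$$d_{n+1}\le(1-a/n)^2d_n+o(n^{-2}).$$

This is (3.4) with $o$ in place of $O$, so Lemma 1 gives $d_n=o(n^{-1})$. Therefore, for $|t|\le T$,

$$\big|\varphi_n(tn^{1/2})-e^{-vt^2/2}\big|\le T^2nd_n\to0 .$$

As $T$ is arbitrary, Lévy's continuity theorem gives (3.3b). ∎

**4. Multi-Dimensional Procedures.** Now let $x$, $\alpha$, $M(x)$ and $Z(x)$ be $q$-vectors, with $X_n$ still given by (3.1). Sacks' assumptions for this case are as follows.

ASSUMPTION (A1\*). $M$ is a Borel function with $M(\theta)=\alpha$, and $[x-\theta,M(x)-\alpha]$ has a positive infimum on each set $\epsilon<|x-\theta|<1/\epsilon$ with $0<\epsilon<1$.

ASSUMPTION (A2\*). There is a constant $K_1$ with $|M(x)-\alpha|\le K_1|x-\theta|$ for all $x$.

ASSUMPTION (A3\*). $M(x)=\alpha+B(x-\theta)+\delta(x)$, where $B$ is symmetric and positive definite and $|\delta(x)|=o(|x-\theta|)$ as $x\to\theta$.

ASSUMPTION (A4\*). $E|Z(x)|^2$ is bounded, and $EZ(x)Z(x)'\to\pi$ as $x\to\theta$, the value $x=\theta$ included.

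ASSUMPTION (A5\*). (A5) holds with $|Z(x)|^2$ in place of $Z^2(x)$.

Write $B=P\Lambda P^{-1}$, with $P$ orthogonal and $\Lambda$ diagonal with entries $b_1\ge\dots\ge b_q$. Put $\pi^*=P^{-1}\pi P$.

THEOREM 2. *Under* (A1\*) *through* (A5\*), *if $Ab_q>1/2$, then $n^{1/2}(X_n-\theta)$ converges in distribution to the normal law with mean $0$ and covariance matrix $V=PQP^{-1}$, where $Q_{ij}=A^2\pi^*_{ij}/(Ab_i+Ab_j-1)$.*

PROOF. Take $\alpha=\theta=0$, write $H=AB$ and $a=Ab_q$, and fix $c$ with $1/2<c<a$. We first need a matrix to play the part of $h(x)$. Choose $\rho>0$ so that $|\delta(x)|\le b_q|x|/2$ for $|x|\le\rho$. Let $h(0)=H$ and

$$h(x)=\begin{cases}H+A|x|^{-2}\delta(x)x', & 0<|x|\le\rho,\\[2pt] A|x|^{-2}\big([x,M(x)]I+M(x)x'-xM(x)'\big), & |x|>\rho.\end{cases}$$

(The first line is the usual local choice, as in [13].) Then $h(x)x=AM(x)$, $h$ is continuous at $0$, and $\|h\|$ is bounded by a constant $K$. For a unit vector $u$, the quantity $[h(x)u,u]$ is at least $a/2$ if $|x|\le\rho$, and it equals $A[x,M(x)]/|x|^2$ if $|x|>\rho$. By (A1\*), the function

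$$m(r)=\inf\{[h(x)u,u]:\ |x|\le r,\ |u|=1\}$$

is therefore positive. It is also non-increasing and tends to $a$ as $r\to0$. For $|x|\le r$ and $n>K$, expanding $|u-h(x)u/n|^2$ gives

$$\|I-h(x)/n\|\le\big(1-2m(r)/n+K^2/n^2\big)^{1/2}\le1-m(r)/n+K^2/n^2. \tag{4.1}$$

Define $L_n$ by (3.2) with $I-H/n$ in place of $1-a/n$. Since $\|I-H/n\|=1-a/n$ for $n>K$, (3.4) and (3.5) hold for $E|L_n|^2$. The identities (3.6) hold with $I$ and $H$ in place of $1$ and $a$. Apply (4.1) with $r=2|D_n|$, taking $x=X_n$ if $|L_n|\le|D_n|$ and $x=0$ otherwise. This gives, for $n>K$,

$$|D_{n+1}|\le\Big(1-\frac{m(2|D_n|)}n+\frac{K^2}{n^2}\Big)|D_n|+\frac{e_n}n,\qquad e_n=2\|H-h(X_n)\|\,|L_n|.$$

The extra term does not affect (i), because $\prod(1+K^2/n^2)<\infty$. In (ii) it is absorbed by halving $c_0$, and in (iii) by the gap between $c$ and $a$. The estimate of $ES_n$ is unchanged. Thus $X_n\to0$ and $n^{1/2}D_n\to0$ in probability.

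For the limit law of $L_n$, note that $V=A^2\int_0^\infty e^{y}e^{-yH}\pi e^{-yH}\,dy$ is non-negative definite, and that $HV+VH-V=A^2\pi$. Hence

$$\frac V{n+1}-\Big(I-\frac Hn\Big)\frac Vn\Big(I-\frac Hn\Big)-\frac{A^2\pi}{n^2}=O(n^{-3}). \tag{4.2}$$

Let $t$ be a $q$-vector, and put $\varphi_n(t)=Ee^{i[t,L_n]}$, $g_n(t)=e^{-[Vt,t]/(2n)}$, $\tau=(I-H/n)t$ and $s=-At/n$. Then $|\tau|\le(1-a/n)|t|$ for $n>K$. Read $|t|^2$, $|s|^2$ and $[\pi s,s]$ for $t^2$, $s^2$ and $\sigma^2s^2$. With these readings (3.9) follows from Lemma 2, and (3.10) from (4.2). So again $d_{n+1}\le(1-a/n)^2d_n+o(n^{-2})$, whence $nd_n\to0$ and $\varphi_n(tn^{1/2})\to e^{-[Vt,t]/2}$ for every $t$. ∎

**5. Concluding Remarks.** When $M(x)=x$, $\alpha=0$, $A=1$ and the errors are independent and identically distributed, $-X_{n+1}$ is their sample mean. Theorem 1 thus contains the classical central limit theorem, and the proof of (3.3b) is scarcely longer than the usual proof of that theorem. Everything due to the nonlinearity of $M$, consistency included, is contained in (3.7) and the lines that follow it.

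The proof of (3.3a) uses the errors only through (3.5). Consequently, under (A1), (A2′), (A3) and $A\alpha_1>1/2$, the relation $X_n-\theta=L_n+o_p(n^{-1/2})$ holds for any errors $Z_n$ with bounded second moments and $EZ_jZ_k=0$ for $j\ne k$. No martingale property is required for this part.

We have considered only steps $A/n$, which is the setting of Sacks' theorems. The results of [4], [5] and [13] apply to more general recursions once their convergence is known, and we make no claim to recover them in that generality.
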